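# LINEAR COMPLEMENTARITY AND THE STABLE HOMOTOPY GROUPS OF SPHERES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For a real number $t$ put $t^{\pm}=\max(\pm t,0)$, and apply this to vectors coordinatewise. Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for an $x$ with

$$P_M(x)=x^+-Mx^-=q. \tag{1}$$

One calls $M$ an *$R_0$-matrix* if $x=0$ is the only solution for $q=0$. In that case $P_M$ induces a map of the sphere $S^{n-1}$ to itself. Howe [H] showed that the degree of this map accounts for many facts about (1) and its algorithms. He ended by asking for a description of the maps of degree one, whether they form a connected set, and whether each offers a safe starting point for path following. Later work has dealt with the size of the degree [Mo] and its bearing on solvability and stability ([G], [C-P-S]).

Behind Howe's questions lies a broader one: how much of the topology of maps of spheres is present among the maps $P_M$? We answer this when one is allowed to append trivial variables, that is, to replace $M$ by $M\oplus I$.

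In the limit, the space of $R_0$-matrices has the weak homotopy type of $QS^0=\varinjlim\Omega^NS^N$. Thus the degree is the first of a complete sequence of invariants. The $k$-th homotopy group of every component is the stable homotopy group of spheres $\pi_k^s$.

Our main theorem says that the limit is reached at a linear rate. For each $k$ there is a constant $C_k$ such that any $k$-parameter extension of a family of order $n$, with degrees at most $2^n$ in absolute value, that is stably possible among continuous maps is already possible among $R_0$-matrices of order $C_kn$. Here the difficulty is that (1) can have $2^n$ solutions, all moving with the parameters, while only $O(n)$ variables are available to control them.

As an application we find the obstruction to path following in families. A $k$-sphere of problems of degree one can be deformed, after padding, to one with a continuous choice of safe starting point exactly when its class lies in the image of the $J$-homomorphism. This first fails for $k=2$.

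The padding is part of all these statements. We do not settle Howe's questions for a fixed $n$, and we do not estimate $C_k$.

The closest earlier results known to us compare spaces of algebraic maps with spaces of continuous maps ([Se], [K-Y]), or compute the homology of spaces of polynomial systems without common zeros [V]. There the number of variables is fixed and the algebraic degree varies. We know of no earlier work on the higher homotopy groups of the class $R_0$. Several of our tools are borrowed:

- Piecewise linear systems were converted to complementarity problems by Eaves and Lemke [E-L]. Doing this in families resembles the linearization step of Atiyah and Bott [A-B].
- Local maps as a model for $\Omega^NS^N$ are treated in [B-G].
- The use of finite homotopy groups to bound fillings comes from quantitative topology ([F-W], [C-D-M-W]).

Section 2 states the theorem. Section 3 converts circuits into matrices. Section 4 reviews the homotopy theory we need and attaches sizes to it. Section 5 puts a family in general position, and Section 6 proves the theorem by a sweep that handles boundedly many solutions at a time. Section 7 turns to algorithms.

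## 2. Stabilization of the Linear Complementarity Problem

Let $\mathcal H_n$ be the space of continuous, positively homogeneous maps of $\mathbb R^n$ that vanish only at $0$, with the topology of uniform convergence on the sphere. Let $\mathcal W_n$ consist of those that are linear on each orthant; this is Howe's weakly non-degenerate class. Let $\mathcal R_n$ consist of the $P_M$ with $M$ an $R_0$-matrix. Then

$$\mathcal R_n\subset\mathcal W_n\subset\mathcal H_n .$$

Since $P_M(x)=x-(M-I)x^-$, the maps $P_M$ are exactly those that differ from the identity by a linear function of $x^-$. A generic value of $T\in\mathcal W_n$ has at most one preimage in each orthant, so $|\deg T|\le2^n$.

The operation $F\mapsto F\oplus I$ preserves all three classes. Call the direct limits $\mathcal R_\infty,\mathcal W_\infty,\mathcal H_\infty$. A homotopy in $\mathcal H_\infty$ is called *stable*. It is classical that $\mathcal H_\infty$ is weakly equivalent to $QS^0$.

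A *complex* means a finite simplicial complex, which we subdivide freely. A *family* over a complex $K$ is a continuous map $z\mapsto F_z$ defined on $K$.

**Theorem 2.1.** *For each $k$ there is an integer $C_k$ with the following property. Let $K$ be a complex of dimension at most $k$, let $K_0$ be a subcomplex, possibly empty, and let $n\ge1$. Let $F:K\to\mathcal H_\infty$ be a family with $|\deg F_z|\le2^n$ for all $z$, whose restriction $T$ to $K_0$ lies in $\mathcal R_n$. Then $F$ is stably homotopic, relative to $K_0$, to a family in $\mathcal R_{C_kn}$. The same holds with $\mathcal W$ in place of $\mathcal R$.*

The condition on the degree is automatic on every component of $K$ that meets $K_0$.

**Corollary 2.2.** *The inclusions $\mathcal R_\infty\subset\mathcal W_\infty\subset\mathcal H_\infty$ are weak homotopy equivalences. The path components of $\mathcal R_\infty$ are indexed by the degree. Each has homotopy groups $\pi_k^s$, $k\geq1$, and has the homology of the infinite symmetric group $\Sigma_\infty$.*

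*Proof.* Apply the theorem to a ball and its boundary, with $n$ large. The last assertion is the Barratt–Priddy–Quillen theorem for $QS^0$ [B-P]. ∎

**Corollary 2.3.** *For each $k\ge1$ there is a constant $C$ such that the following hold whenever $N\ge Cn$ and $\dim K\le k$.*

*a) For every base point in $\mathcal R_n$, the map $\pi_k(\mathcal R_N)\to\pi_k^s$ is onto.*

*b) Two families $K\to\mathcal R_n$ are homotopic in $\mathcal R_N$ if and only if they are stably homotopic.*

*c) A family $K\to\mathcal R_n$ of degree $d$ is homotopic in $\mathcal R_N$ to a padded family of order at most $C\log_2(2+|d|)$.*

*Proof.* For a), use a sphere and a point. For b), use $K\times[0,1]$ and its two ends. For c), use the theorem with $K_0$ empty and with the least $n'\geq1$ such that $|d|\le2^{n'}$. Then apply b) and enlarge $C$. ∎

From now on $k$ is fixed, and constants implied by $O(\cdot)$ depend only on $k$.

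To *insert a collar* is to replace $K$ by $(K_0\times[0,1])\cup K$, glued along $K_0\times1$, and to regard $K_0\times0$ as the new $K_0$. The new pair is homotopy equivalent to the old one relative to $K_0$, so we may do this at any time. To allow for it, parameter complexes in Sections 3 and 4 may have dimension up to $k+1$.

## 3. Circuits

A *circuit with $m$ gates* takes an input $x$ and computes numbers $w_1,\dots,w_m$, where $w_j$ is an affine function of $x,w_1^-,\dots,w_{j-1}^-$. Its output is an affine function of $x$ and $w^-$. The coefficients are its *weights*, and it is *homogeneous* if all constant terms vanish. Linear operations are free. An absolute value, or a maximum or minimum of two numbers, costs one gate.

By the lattice form of the Stone–Weierstrass theorem, homogeneous circuits approximate every continuous homogeneous map uniformly on the sphere.

**Lemma 3.1.** *Let $\kappa=\dim K+1$. Every open cover of $K$ has a subordinate finite partition of unity $\{\lambda_i\}$, colored with $\kappa$ colors so that functions of one color have disjoint supports. If the $g_i$ are circuits with $m$ gates, then $\sum\lambda_i(z)g_i$ is computed by a circuit with $\kappa m$ gates whose weights are continuous in $z$.*

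*Proof.* Take the barycentric subdivision of a fine triangulation, and color each vertex by the dimension of the simplex it subdivides. If the $\beta_i$ are the barycentric coordinates, let $\lambda_i$ be proportional to $(\beta_i-1/(2\kappa))^+$.

Use one block of $m$ gates for each color. Over the support of $\lambda_i$, give the block of that color the internal weights of $g_i$, and extend these weights continuously over $K$. Multiply the output weights of $g_i$ by $\lambda_i$. ∎

We call this construction *blending*.

**Proposition 3.2.** *Let $F:K\to\mathcal H_n$ restrict to $T:K_0\to\mathcal R_n$. Suppose that each $F_z$ is computed by a homogeneous circuit with at most $m$ gates. Then for some $N=O(m+n)$, the family $F\oplus I$ is homotopic in $\mathcal H_N$, relative to $K_0$, to a family in $\mathcal R_N$. The same holds for $\mathcal W$.*

*Proof.* Blend the maps $F_z$ over a fine cover to get $F'$ with $\|F'-F\|<\|F\|$ on the sphere. Insert a collar along which $T$ moves linearly to $F'|_{K_0}$. The resulting family is linearly homotopic to $F$ relative to $K_0$. So we may assume that

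$$F(x)=x-Ax-A'x^--Bw^-,\qquad w=Cx+Dw^-,$$

where the matrices are continuous in $z$ and $D$ is strictly lower triangular. On $K_0$ we have $B=0$, and in the case of $\mathcal R$ also $A=0$.

For $a,b\in\mathbb R^n$, and with $w$ now an independent variable, set

$$\xi=b^--a^-,\qquad \Gamma=A\xi+A'a^-+Bw^-,$$

$$P(a,b,w)=\bigl(a-\Gamma,\ b+\Gamma,\ w-C\xi-Dw^-\bigr). \tag{2}$$

This map has the form $P_M$.

Call a map *triangular over $F$* if its first block is $F(a)$ and each later coordinate is the corresponding variable plus a continuous homogeneous function of earlier variables. These maps form a convex subset of $\mathcal H_N$ containing $F\oplus I$. We deform $P$ in three steps.

1. Add $s$ times the first block to the second, $0\le s\le1$. The zeros do not change, and the second block becomes $a+b$.
2. Move the first block linearly to $F(a)$. Where the last two blocks vanish, we have $\xi=a$ and $w$ is the vector of gate values at $a$, so $a-\Gamma=F(a)$. Again the zeros do not change.
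3. The map is now triangular over $F$. Move it linearly to $F\oplus I$.

Thus $P$ lies in $\mathcal R_N$ and is homotopic to $F\oplus I$.

It remains to adjust matters over $K_0$. In the case of $\mathcal W$, the whole homotopy over $K_0$ lies in $\mathcal W_N$, and we attach it as a collar. In the case of $\mathcal R$, we have $\Gamma=A'a^-$ over $K_0$, so the whole homotopy there is triangular over $T$. By convexity it can be deformed, with ends fixed, to the segment from $P$ to $T\oplus I$. That segment lies in $\mathcal R_N$, and we attach it as a collar. ∎

*Remark.* Together with Stone–Weierstrass, this already yields Corollary 2.2, but with no bound on $N$. The rest of the proof of Theorem 2.1 is a construction of small circuits.

## 4. Local Maps

A *local family* in $\mathbb R^N$ over $K$ is a continuous map $f$ from an open subset of $K\times\mathbb R^N$ to $\mathbb R^N$ whose zero set $Z$ is compact. Two local families are identified if they have the same zero set and agree near it. We write $Z_z$ for the zero set of $f_z$. A homotopy is a local family over $K\times[0,1]$, and a *local map* is a local family over a point.

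Local families can be glued along a finite closed cover of $K$. They can be restricted to one side of a hyperplane that misses the zeros. Two of them with disjoint zero sets have a union $f\sqcup f'$. A family in $\mathcal H_N$ is a local family with $Z=K\times0$.

Let $\mathcal X_N\subset\mathcal H_{N+1}$ be the open set of maps

$$\Phi(x,\omega)=(f(x,\omega),\rho(x,\omega))\in\mathbb R^N\times\mathbb R$$

that send no non-zero point with $\omega\le0$ into the ray $0\times[0,\infty)$. The complement of this ray is homeomorphic to $\mathbb R^{N+1}$, so $\mathcal X_N$ has the weak homotopy type of $\Omega^NS^N$. A family in $\mathcal X_N$ determines a local family, namely $f(x,1)$ on the set $\rho(x,1)>0$. For $F\in\mathcal H_N$, the map $F\oplus1$ lies in $\mathcal X_N$ and determines $F$.

**Lemma 4.1.** *Every local family over $K$ is determined by a family in $\mathcal X_N$, and a choice of the latter over a subcomplex $K_0$ extends to $K$.*

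*Proof.* Identify $\mathbb R^N$ radially with the open upper half of $S^N$. Let $U$ be a small compact neighborhood of $Z$. On $U$ use $(f,\rho)$, where $\rho$ is a positive function extending the one given over $K_0$. The map is now defined on $U\cup(K_0\times S^N)$, and outside the interior of $U$ it avoids the ray. Tietze's theorem extends it over the rest of $K\times S^N$ with values off the ray. ∎

So local families have the homotopy theory of $\Omega^NS^N$. Fix

$$r=(k+1)^2+4,$$

and write $y=(y_1,\dots,y_r)$ for points of $\mathbb R^r$. We use three standard facts; see [Sp].

**(LOC1)** (Hopf, Serre) Local maps in $\mathbb R^r$, or in an open half-space, are homotopic if and only if they have the same degree. The groups $\pi_j(\mathcal X_r)$ are finite for $1\le j\le r-2$.

**(LOC2)** (Freudenthal) Let $\dim K<r\le N$. Suppose that a local family in $\mathbb R^N$ is, over $K_0$, the direct sum of a local family in $\mathbb R^r$ and an identity map. Then it is homotopic relative to $K_0$ to such a sum over all of $K$.

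**(LOC3)** Let $\alpha<\beta$, and let $E$ be a local map with zeros in $y_1<\alpha$. Consider a local family over a simplex $\sigma$ with zeros in $y_1<\beta$. Suppose that over $\partial\sigma$ it is $E\sqcup h$, with the zeros of $h$ in the slab $\alpha<y_1<\beta$. Then it is homotopic within $y_1<\beta$, relative to $\partial\sigma$, to a family of this form over $\sigma$.

The last fact holds because $h\mapsto E\sqcup h$ is the loop sum with a fixed element of $\Omega^rS^r$, and this is a homotopy equivalence.

We say that a local family has *size at most $m$* if for each $z_0\in K$:

**(S1)** some non-negative circuit $\delta$ with at most $m$ gates has zero set exactly $Z_{z_0}$;

**(S2)** there is a neighborhood $W\times U$ of $z_0\times Z_{z_0}$ such that, for each $z\in W$, the map $f_z|_U$ is computed by a circuit with at most $m$ gates.

No continuity of weights is required. Size is not increased by pulling back, by affine changes of coordinates, or by gluing along a finite closed cover. Restricting to one side of a hyperplane costs one gate. Adding $p$ identity coordinates costs $p$ gates.

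A union of two families of size at most $m$ has size $O(m+N)$. For (S1), use $\min(\delta,\delta')$. For (S2), let $\theta$ be a large multiple of $\delta'-\delta$, and put $[t]_b=\max(-b,\min(t,b))$. The circuit with coordinates $[f_i]_{\theta^+}+[f_i']_{\theta^-}$ then computes the union near its zeros. Consequently:

**(S3)** If each $Z_z$ has $O(1)$ points, and near each point of $Z$ the maps $f_z$ are computed with $O(1)$ gates, then the size is $O(N)$.

**Lemma 4.2.** *Let $f$ be a local family in $\mathbb R^N$ of size at most $m$.*

*a) There is a family $\Phi$ in $\mathcal X_N$, computed by a homogeneous circuit with $O(m+N)$ gates and continuous weights, whose local family is joined to $f$ by a homotopy of size $O(m+N)$.*

*b) Suppose that over $K_0$ the family $f$ is given by $T:K_0\to\mathcal W_N$. Then there is a family $\Psi$ in $\mathcal X_N$, equal to $T\oplus1$ over $K_0$, whose members are homogeneous circuits with $O(m+N)$ gates and whose local family is homotopic to $f$ relative to $K_0$.*

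*Proof.* a) Let $\kappa=\dim K+1$. For each $z_0$ choose $\delta,W,U$ as above, with $U$ bounded and $W\times U$ in the domain of $f$. Since $\delta$ has finitely many affine pieces, it is bounded away from zero outside $U$. Scale it to exceed $\kappa+1$ there. Shrink $W$ so that $\delta<1$ on $Z_z$ for $z\in W$. Blend these functions, and put

$$\rho_z=1-\sum\lambda_i(z)\delta_i .$$

Then $\rho>0$ on $Z$.

Given any $z_0$, choose $i$ with $\lambda_i(z_0)\ge1/\kappa$. For $z$ near $z_0$, the set $\{\rho_z\ge0\}$ lies in the compact subset $\{\delta_i\le\kappa+1\}$ of $U_i$. On that subset $f_z$ is computed with $m$ gates, and it is uniformly close to the circuit for $f_{z_0}$. A second blending therefore gives a circuit $f'$ with $\kappa m$ gates and continuous weights such that $\|f'-f\|<\|f\|$ wherever $\rho=0$.

It follows that $(1-t)f+tf'$, on the set $\rho>0$, is a homotopy of local families. Its size is $O(m+N)$: for (S1), take the $\ell^1$-norm of a circuit computing it on $\{\rho_z\ge0\}$, and add $\rho_z^-$.

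Now multiply all constant terms in $f'$ and $\rho$ by $\omega$, obtaining homogeneous circuits $\tilde f$ and $\tilde\rho$. Choose $R$ greater than $\|x\|_1$ on $\{\rho\ge0\}$, and set

$$\Phi=\bigl(\tilde f,\ \min(\tilde\rho,\ R\omega-\|x\|_1)\bigr).$$

The last coordinate has the sign of $\rho$ when $\omega=1$, and it is negative at non-zero points with $\omega\le0$. So $\Phi$ lies in $\mathcal X_N$ and determines $f'$ on $\rho>0$.

b) Over $K_0$, move the first block of $\Phi$ linearly to $T(x)$. On local families this retraces the homotopy of a). Then move the last coordinate linearly to $\omega$. This stays in $\mathcal X_N$ and leaves the local family unchanged, because that coordinate has the sign of $\omega$ when $x=0$. Attach these two paths as a collar. ∎

**Lemma 4.3.** *For each $c$ there is a $c'$, depending only on $c$ and $k$, with the following property. Let $h$ be a local family in $\mathbb R^r$ over a simplex $\sigma$, where $1\le\dim\sigma\le k+1$. Suppose that its zeros lie in a slab $\alpha<y_1<\beta$ and that it has size at most $c$ over $\partial\sigma$. Then $h$ is homotopic within the slab, relative to $\partial\sigma$, to a family of size at most $c'$.*

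*Proof.* Ignore the slab at first. Let $c_1$ be the number of gates supplied by Lemma 4.2a) for size $c$. Let $Y$ be the set of weights of homogeneous circuits with $c_1$ gates that compute members of $\mathcal X_r$. This set is semialgebraic, so it deformation retracts onto a compact polyhedron $Y_0$; see [B-C-R, Chapter 9]. By Lemmas 4.2a) and 4.1, after inserting a collar of bounded size we may assume that $h$ comes from a map $\sigma\to\mathcal X_r$ whose boundary factors through $Y_0$.

Let $X$ be the union of the finitely many components of $\mathcal X_r$ met by $Y_0$. Attach finitely many cells to $Y_0$ to obtain a complex $Y_1$ and a $(k+1)$-connected map $Y_1\to X$. Finitely many cells suffice by (LOC1). Indeed, finitely many cells of dimensions one and two make the map bijective on components and on their fundamental groups. These groups are then finite, so the relative homotopy groups met at the later steps are finitely generated.

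Since $Y_1$ is compact and $\mathcal X_r$ is open, we can approximate the family over $Y_1$ by circuits with a bounded number of gates, interpolating linearly on a collar of $Y_0$. The associated local family has bounded size, with $\delta=\|f\|_1+\rho^-$. None of these choices depends on $h$. The map $\sigma\to X$ is homotopic relative to $\partial\sigma$ to one that factors through $Y_1$, and this gives $c'$.

To respect the slab, contract the $y_1$-axis affinely toward a point of $(\alpha,\beta)$. This preserves sizes and carries the slab into itself. A strong enough contraction carries all zeros of the homotopy just found into the slab. Perform the contraction along a collar of $\partial\sigma$, and use the contracted homotopy inside. ∎

We also need to store a large degree cheaply. Put $\Delta=(2k+2)^n$. For $|d|\le\Delta$, let $E_d$ be the local map in $\mathbb R^r$ with zeros

$$p_i=(-\Delta-2+i,0,\dots,0),\qquad 1\le i\le|d|,$$

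which near $p_i$ is $y-p_i$ with the first coordinate multiplied by the sign of $d$. It has degree $d$. The next lemma is the familiar folding construction; compare [T].

**Lemma 4.4.** *The size of $E_d$ is $O(n)$.*

*Proof.* Assume $d\ne0$. Shift the first coordinate $t$ so that the zeros are $0,\dots,|d|-1<2^b$, where $b=O(n)$.

Let $\chi$ be a function with two gates that is $0$ for $t\le-3/4$ and $1$ for $t\ge-1/4$. Replace $t$ by $t-2^j\chi(t-2^j)$ successively for $j=b-1,\dots,0$. Near each integer $i\in[0,2^b)$ the result is $t-i$. This gives (S2).

The successive folds $t\mapsto|t-2^j|$, for $j=b-1,\dots,0$, carry $[0,2^b]$ to $[0,1]$ and preserve distance to the integers. Apply $|\min(t,1-t)|$ to the result. Add the distance of the original $t$ from $[0,|d|-1]$, and add $|y_2|+\dots+|y_r|$. This gives (S1). ∎

## 5. General Position

In this section $T:K_0\to\mathcal W_n$ is a family with $\dim K_0\le k$. Linear interpolation between generic matrices can pass through problems with whole polytopes of solutions. We avoid this by interpolating with maxima.

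**Lemma 5.1.** *The family $T$ is joined, by a homotopy of size $O(n)$, to a local family $f$ in $\mathbb R^n$ with zero set $Z$ having the following properties. There are a map $\Lambda:\mathbb R^n\to\mathbb R^{k+1}$, affine in $(x^+,x^-)$ and with first coordinate $\ell$, and a number $0<\varepsilon<1/20$, such that:*

*a) Each $Z_z$ is finite. Each of its points has local degree $O(1)$, and each subset has total degree at most $\Delta$ in absolute value.*

*b) Near each point of $Z$ we have*

$$(f_z(x),-\Lambda(x))=Bx+h_z(Vx), \tag{3}$$

*where $B$ and $V$ are constant matrices, $V$ has $k$ rows, and $h_z$ is a circuit with $k$ gates and continuous weights.*

*c) The map $\Lambda$ is one-to-one on each $Z_z$, and $1/3<\ell<2/3$ on $Z$.*

*d) Only $O(1)$ points of any $Z_z$ have $\ell$ in a given interval of length $6\varepsilon$.*

*Proof.* Choose $\eta>0$ so that $\|T_z(x)\|_\infty>2\eta$ when $\|x\|_1=1$. Triangulate $K_0$ finely. For each vertex $\nu$ choose a generic map

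$$A_\nu(x)=L_\nu x^+-M_\nu x^--q_\nu$$

such that $\|A_\nu-T_z\|_\infty<\eta/(2k+2)$ on the ball $\|x\|_1\le1$, for all $z$ in the closed star of $\nu$. With $\beta_\nu$ the barycentric coordinates, define on this ball

$$f_z(x)_i=\max_\nu\bigl(A_\nu(x)_i+\eta\beta_\nu(z)\bigr). \tag{4}$$

The maximum runs over the vertices of any simplex containing $z$. A vertex with $\beta_\nu=0$ loses strictly to one with $\beta_\nu\ge1/(k+1)$, so $f$ is well defined and continuous. Also $\|f-T\|_\infty<2\eta$. Hence the segment from $T$ to $f$, on the open ball, is a homotopy of local families of size $O(n)$.

*Proof of a) and b).* An affine piece of $f_z$ is specified by an orthant and one vertex for each $i$, so there are at most $\Delta$ pieces. Their linear parts do not depend on $z$. The entries of each linear part are distinct entries of the matrices $L_\nu,M_\nu$. So for generic matrices every piece is invertible. Then $Z_z$ is finite, and counting preimages of a small generic value gives the bound $\Delta$.

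At a point of $Z$, let $J$ be the set of vanishing coordinates of $x$. Let $n+e$ be the number of pairs $(i,\nu)$ that attain the maximum in (4). Fix the simplex, the sign pattern of $x$, and this set of pairs. The $n+e$ corresponding numbers $(q_\nu)_i$ must then lie in an affine image of a space of dimension at most $k+n-|J|$. For generic $q_\nu$ this forces

$$|J|+e\le k.$$

So at most $2^k$ pieces occur near the point, which completes a).

Near the point, the only non-linear operations are the $x_j^-$ for $j\in J$ and $e$ comparisons in (4). Let the rows of $V$ be the coordinates in $J$ and the linear parts of the $e$ differences being compared, padded with zero rows. This gives b).

*Proof of c).* Write $\hat x=(x^+,x^-)$. The tuples of a fixed length drawn from a common $Z_z$ form a semialgebraic set of dimension at most $k$. Equality of $\Lambda$ at two distinct points imposes $k+1$ independent linear conditions on its coefficients. Equality of $\ell$ at $k+2$ points with affinely independent $\hat x$ does the same. A generic $\Lambda$ avoids both events, and an affine rescaling of $\ell$ gives c). Moreover, the points $\hat x$ belonging to one level of $\ell$ in one $Z_z$ lie in an affine subspace of dimension at most $k$.

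*Proof of d).* The points $\hat x=(p,p')$ with $x\in Z_z$ satisfy the equations $\max(-p_i,-p_i')=0$ and the equations given by (4). Each of these says that a maximum of at most $k+2$ affine functions vanishes. The system has finitely many solutions in $\mathbb R^{2n}$, since all pieces are invertible.

We claim that at most $(k+2)^j$ solutions lie in any affine subspace $S$ of dimension $j$. Suppose first that every equation has one of its functions identically zero on $S$. Then the solutions in $S$ are the points where all the functions are non-positive. This set is convex, so it has at most one point. Otherwise, some equation confines the solutions to $k+2$ proper affine subspaces of $S$, and the claim follows by induction.

Thus a level of $\ell$ contains at most $(k+2)^k$ points of $Z_z$. Under a small change of $z$, each of these gives rise to at most $2^k$ nearby zeros. Compactness of $Z$ and of $K_0\times[0,1]$ now gives an $\varepsilon$ for d). ∎

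Write $y=(u,v)\in\mathbb R^r$ with $u\in\mathbb R^{k+1}$, so that $y_1=u_1$. Put

$$f^0_z(x,u,v)=(f_z(x),\ u-\Lambda(x),\ v),\qquad \bar Z=\{(z,\Lambda(x)):(z,x)\in Z\}.$$

Scaling $\Lambda$ to zero shows that $f^0$ is joined to $T\oplus I_r$ by a homotopy of size $O(n)$. By c), the set $\bar Z$ is homeomorphic to $Z$, which is a polyhedron of dimension at most $k$.

Call a continuous function of $(z,u)$, defined near $\bar Z$, *flat* if near each point of $\bar Z$ it depends only on $z$. Flat functions can serve as weights of circuits near the zeros.

Every open cover of $\bar Z$ has a subordinate flat partition of unity with $k+1$ colors. To construct one, surround the points of a fiber $\bar Z_{z_0}$ by small disjoint open balls. These balls also contain the fibers over a neighborhood of $z_0$. Apply Lemma 3.1 to such neighborhoods, and split each $\lambda_i(z)$ according to the ball containing $u$. Near any point of $\bar Z$, at most one function of each color is not identically zero. In particular, continuous functions on $\bar Z$ can be uniformly approximated by flat ones.

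The next lemma moves all the non-linearity into the $r$ variables $y$.

**Lemma 5.2.** *There is a homotopy $f^s$, $0\le s\le1$, from $f^0$ to a family $f^1=I_n\oplus g$, where $g$ is a local family in $\mathbb R^r$. The coordinates $(s,z,u)$ map its zero set homeomorphically onto $[0,1]\times\bar Z$. Near each zero, the maps $f^s_z$ are computed with $O(1)$ gates.*

*Proof.* Take local expressions $B_ix+h_i(V_ix)$ as in (3), and a subordinate flat partition of unity $\lambda_i$ with colors $c(i)$. Divide $v$ into $k+1$ blocks $v_c$ of length $k$, with four coordinates left over. Let $V$ be the matrix whose block $c$ is $\sum_{c(i)=c}\sqrt{\lambda_i}\,V_i$ and whose remaining rows are zero. Put

$$B=\sum\lambda_iB_i,\qquad h(v)=\sum\lambda_i\,h_i\bigl(v_{c(i)}/\sqrt{\lambda_i}\bigr).$$

A term with $\lambda_i=0$ is read as zero. This is continuous because $h_i$ grows at most linearly. Now (3) holds near all the zeros at once, with flat coefficients, and locally $h$ has $O(1)$ gates.

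The matrix $C=\binom{B}{-V}$ is injective at points of $\bar Z$. Otherwise (3) would make $f_z$ vanish along a segment.

Write $\tilde u=(0,u)\in\mathbb R^n\times\mathbb R^{k+1}$. The homotopy has four stages, in each of which $s$ runs from $0$ to $1$. The first two are

$$\bigl(Bx+h(Vx)+\tilde u,\ v-sVx\bigr),$$

$$\bigl(Bx+(1-s)h(Vx)+s\,h(v)+\tilde u,\ v-Vx\bigr).$$

Their zeros are $(x,\Lambda(x),sVx)$ and $(x,\Lambda(x),Vx)$ respectively, for $x\in Z_z$. We arrive at a map of the form $Cx+e(y)$.

The space of injective $(n+r)\times n$ matrices is $(r-1)$-connected, and $\dim\bar Z<r$. So $C$ is homotopic over $\bar Z$ to the constant matrix $\binom I0$. Lifting this homotopy to $GL_{n+r}$ gives a path of invertible matrices $Q_s$ over $\bar Z$ with $Q_0=I$ and $Q_1C=\binom I0$.

We may take $Q_s$ flat. Indeed, a close flat approximation still starts at $I$, and it ends with $Q_1C=\binom{C_1}{C_2}$, where $C_1$ is near $I$. We then multiply on the left by the segment from the identity to

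$$\begin{pmatrix}C_1^{-1}&0\\-C_2C_1^{-1}&I\end{pmatrix}.$$

The third stage is $Q_s(Cx+e(y))$. It leaves the zeros fixed and ends at a map $(x+\varphi(y),g(y))$. The fourth stage is $(x+(1-s)\varphi(y),g(y))$, which scales the $x$-coordinate of each zero to $0$. No stage changes the $u$-coordinate of a zero, and each uses $O(1)$ gates near it. ∎

This homotopy may have exponential size, because it uses different weights at different zeros. We shall apply it to only a few zeros at a time.

## 6. The Sweep

We now prove Theorem 2.1. Section 5 gives a homotopy over $K_0$ from $T\oplus I_r$, through $f^0$, to $I_n\oplus g$. By (LOC2) we can extend $g$ to a local family in $\mathbb R^r$ over $K$ with the following property.

**(∗)** The family consisting of this homotopy on a collar, and of $I_n\oplus g$ on $K$, is homotopic to $F$ relative to $K_0$ after identity coordinates are added.

After an isotopy of the $y_1$-axis that is fixed near the zeros over $K_0$, all zeros of $g$ satisfy $1/3<y_1<2/3$.

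Let $K'=(K_0\times[0,1])\cup K$. Let $t$ be the collar coordinate, extended by $1$ on $K$, and pull $g$ back to $K'$. The plan is to move the hyperplane $y_1=t$ across the zeros. Those ahead of it remain zeros of $f^0$, those near it undergo the homotopy of Lemma 5.2, and those behind it are absorbed into a map $E_d$ and a bounded remainder.

Triangulate $K'$ finely, with $K_0\times0$ and $K$ as subcomplexes. For each vertex $\nu$ choose a number $t_\nu$ such that, over the closed star of $\nu$, we have $|t_\nu-t|<\varepsilon$ and $g$ has no zero with $y_1=t_\nu$. This is possible because the zero sets over $K_0$ are finite, and there are no zeros with $y_1$ near $1$.

Let $d_\nu$ be the degree of the part of $g$ in $y_1<t_\nu$. By Lemma 5.1a) and the hypothesis on $\deg F$, we have $|d_\nu|\le\Delta$. By Lemma 5.1a) and d), the values of $d_\nu$ at adjacent vertices differ by $O(1)$.

For a simplex $\sigma$, let $t_\sigma$ be the largest $t_\nu$ among its vertices. Let $d_\sigma$ be the integer nearest to $0$ in the interval spanned by their $d_\nu$. Put $\alpha_\sigma=-\Delta-\frac32+|d_\sigma|$. For a face $\tau$ of $\sigma$ we then have $t_\tau\le t_\sigma$. Also $E_{d_\tau}$ consists of $E_{d_\sigma}$, which lies to the left of $\alpha_\sigma$, and $O(1)$ further zeros between $\alpha_\sigma$ and $t_\sigma$.

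**Proposition 6.1.** *The family $g$ over $K'$ is homotopic, relative to $K_0\times0$, to a family $G$ that over each simplex $\sigma$ has the form*

$$G=E_{d_\sigma}\sqcup h_\sigma\sqcup g|_{y_1>t_\sigma}. \tag{5}$$

*Here $h_\sigma$ has size $O(1)$, and its zeros lie in $\alpha_\sigma<y_1<t_\sigma$.*

*Proof.* Over $\sigma$, call the part of a family in $y_1<t_\sigma$ its *left part*. We use only homotopies that, over each $\sigma$, move the left part within this half-space and leave the rest equal to $g$.

Such a homotopy over a subcomplex extends to $K'$, one simplex at a time. For if it is given over $\partial\sigma$, the inequalities $t_\tau\le t_\sigma$ show that it moves only the left part for $\sigma$. We extend that part by retracting $\sigma\times[0,1]$ onto $(\sigma\times0)\cup(\partial\sigma\times[0,1])$.

We now proceed by skeleta. Over $K_0\times0$ the left parts are empty, and nothing is changed. At any other vertex $\nu$, (LOC1) deforms the left part to $E_{d_\nu}$.

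Suppose that (5) holds on the proper faces of $\sigma$. Over such a face $\tau$, the left part for $\sigma$ is

$$E_{d_\tau}\sqcup h_\tau\sqcup g|_{t_\tau<y_1<t_\sigma}.$$

The last term is empty over $K$. Over the collar it has size $O(1)$, by Lemmas 5.1d) and 5.2 and (S3). So over $\partial\sigma$ the left part is $E_{d_\sigma}\sqcup h$, where $h$ has size $O(1)$ and has its zeros in $\alpha_\sigma<y_1<t_\sigma$.

By (LOC3), we may deform the left part over $\sigma$, relative to $\partial\sigma$, to $E_{d_\sigma}\sqcup h_\sigma$ with $h_\sigma$ in the same slab. By Lemma 4.3 we may take $h_\sigma$ of size $O(1)$. The constant grows once for each dimension, hence at most $k+1$ times. ∎

*Proof of Theorem 2.1.* Choose a flat function $\bar\ell$ with $|\bar\ell-u_1|<\varepsilon$ on $\bar Z$. Let $s(z,t,u)\in[0,1]$ be a continuous function of $\bar\ell-t$ that equals $1$ when $\bar\ell-t\le2\varepsilon$ and $0$ when $\bar\ell-t\ge3\varepsilon$. Over the collar define

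$$\hat f_{z,t}(x,u,v)=f_z^{\,s(z,t,u)}(x,u,v).$$

By Lemma 5.2 this is a local family, with one zero for each $t$ and each point of $\bar Z$. Since $\bar\ell$ is flat, it is computed with $O(1)$ gates near each zero.

The family $\hat f$ agrees with $I_n\oplus g$ near the zeros with $y_1\le t+\varepsilon$. It agrees with $f^0$ near the zeros with $y_1\ge t+4\varepsilon$. In particular it is $f^0$ at $t=0$ and $I_n\oplus g$ at $t=1$. Extend it over $K$ by $I_n\oplus g$.

Over each simplex $\sigma$ put

$$G^*=\bigl(I_n\oplus(E_{d_\sigma}\sqcup h_\sigma)\bigr)\sqcup\hat f|_{y_1>t_\sigma}. \tag{6}$$

These definitions agree on faces, by (5) and the inequality $t_\sigma<t+\varepsilon$. Over $K_0\times0$ we have $G^*=f^0$.

*The size of $G^*$ is $O(n)$.* Near a given point of $\sigma$, choose $t'\in(t+4\varepsilon,t+5\varepsilon)$ such that no zero has $y_1=t'$. Then $G^*$ is the union of four parts, each of size $O(n)$:

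- $I_n\oplus E_{d_\sigma}$, by Lemma 4.4;
- $I_n\oplus h_\sigma$, by Proposition 6.1;
- the part of $\hat f$ between $t_\sigma$ and $t'$, by Lemma 5.1d) and (S3);
- the part beyond $t'$, which is empty or a restriction of $f^0$.

*The homotopy class is correct.* Replace $s$ by $\max(s,\theta)$ in (6), for $0\le\theta\le1$. This deforms $G^*$ to $I_n\oplus G$, and over $K_0\times0$ it traces the homotopy $f^\theta$. By Proposition 6.1, $G$ is homotopic to $g$ relative to $K_0\times0$.

Now attach to $G^*$, as a further collar, the homotopy of size $O(n)$ from $T\oplus I_r$ to $f^0$. We obtain a local family in $\mathbb R^{n+r}$ of size $O(n)$ that equals $T\oplus I_r$ over $K_0$. By (∗), it is homotopic to $F$ relative to $K_0$ after identity coordinates are added.

Lemma 4.2b) converts it to a family $\Psi$ in $\mathcal H_{n+r+1}$ that extends $T\oplus I$ and whose members have $O(n)$ gates. Lemma 4.1, applied to the homotopy of local families, shows that $\Psi$ is stably homotopic to $F$ relative to $K_0$. The position of $\omega$ among the added coordinates does not matter, since it can be changed by conjugating with a path of rotations, and these fix $T\oplus I$.

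Finally, Proposition 3.2 converts $\Psi$ to a family in $\mathcal R_N$, or in $\mathcal W_N$, with $N=O(n)$. ∎

## 7. Remarks on Algorithms

Howe observed that path following cannot return to its initial value if that value is regular and is assumed only once. For a family $T$ in $\mathcal W_n$, define a *start* to be a continuous choice of points $x_z$ such that:

- $x_z$ has no zero coordinate;
- the Jacobian $A_z$ of $T_z$ at $x_z$ is non-singular;
- $x_z$ is the only preimage of $T_z(x_z)$.

A start determines the stable class of the family. Indeed,

$$x\mapsto T_z(x+sx_z)-sT_z(x_z),\qquad0\le s\le1,$$

is a homotopy of local families from $T$ to $A$. So $T$ and $A$ are stably homotopic, by Lemma 4.1.

Write $SG$ for the component of degree one in $\mathcal H_\infty$. The inclusion $SO\subset SG$ induces the classical homomorphism $J:\pi_k(SO)\to\pi_k^s$.

**Theorem 7.1.** *Let $k\ge1$, and let $T:S^k\to\mathcal R_n$ have degree one. Then $T\oplus I$ is homotopic in some $\mathcal R_N$ to a family with a start if and only if the class of $T$ in $\pi_k^s$ lies in the image of $J$. In that case $N=O(n)$ suffices. Every class in $\pi_k^s$ is realized by a family of degree one and order $O(1)$.*

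*Proof.* A family of degree one with a start is stably homotopic to a family of matrices of positive determinant. So its class is in the image of $J$.

Conversely, a class in that image is represented by a family $A:S^k\to SO(k+2)$. Formula (2), applied to the linear maps $A_z$, gives the $R_0$-matrices

$$M(A)=\begin{pmatrix}A&I-A\\I-A&A\end{pmatrix}, \tag{7}$$

and these represent the same class. Let $e=(1,\dots,1)$. The point $(e,-e)$ is sent by $P_{M(A)}$ to $(Ae,-Ae)$. Any preimage $(a,b)$ of this value has $a+b=0$, and hence $Aa=Ae$. So the preimage is unique. The Jacobian there is

$$\begin{pmatrix}I&I-A\\0&A\end{pmatrix},$$

so $(e,-e)$ is a start. Now apply Corollary 2.3b). The last assertion is Corollary 2.3a). ∎

The cokernel of $J$ vanishes for $k=1,3,4,5,7$, and has order two for $k=2,6,8$. So every loop of problems of degree one can be given a start after padding and deformation, but some two-sphere of them cannot. For $k\ge5$ with $k\not\equiv2\pmod4$, Kervaire and Milnor [K-M] identify this cokernel with the group of exotic $k$-spheres modulo those that bound parallelizable manifolds.

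Lemke's algorithm starts in the positive orthant, where the Jacobian of $P_M$ is $I$. A family with such a start therefore has class zero, and for that algorithm the obstruction group is all of $\pi_k^s$. For example, let $A$ run once through the rotations of the plane in (7). This loop of $4\times4$ matrices represents the generator of $\pi_1^s=\mathbb Z/2$. No padding or deformation gives it a start in the positive orthant.

One might try using several starts, each on part of the parameter space. The cup product argument of [Sm] shows that no fixed number is enough.

**Theorem 7.2.** *For each $m\ge1$ there is a family of $R_0$-matrices of degree one, over a complex $K$ of dimension $2m$, with the following property. For no family in $\mathcal W_\infty$ stably homotopic to it can $K$ be covered by $m$ open sets that each admit a start.*

*Proof.* Use coefficients in $\mathbb F_2$. By [B-P] we have $H^*(SG)\cong H^*(\Sigma_\infty)$, and by Nakaoka [N] this is a polynomial algebra. Its part of degree two has dimension two, while $H^2(SO)$ has dimension one. So some non-zero $\gamma\in H^2(SG)$ restricts to zero on $SO$, and $\gamma^m\ne0$.

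Choose a complex $K$ of dimension $2m$ and a map $K\to SG$ under which $\gamma^m$ pulls back non-trivially. By Theorem 2.1 this map is represented by $R_0$-matrices.

Suppose that a cover as described existed, and shrink it to a cover by $m$ subcomplexes. On each of them the family is stably homotopic to a linear one, so $\gamma$ vanishes there. Then $\gamma^m$ vanishes on $K$, a contradiction. ∎

Theorem 2.1 bounds the order of the matrices along a deformation, but not its length. The sweep may take exponentially many steps. We close with three questions.

1. How fast must $C_k$ grow? What is the least order in which every element of $\pi_k^s$ is realized?

2. Is there a small explicit two-sphere of matrices of degree one that represents the non-zero element of $\pi_2^s$?

3. What replaces $QS^0$ if all principal minors are required to remain non-zero, as in Howe's strong linear homotopy?
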